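# A Chord and Arc Criterion for Local Minima in Gradient Descent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blackmore, Williamson and Mareels gave a sufficient condition for the cost function of an online learning algorithm to have a unique critical point. In this paper we show that their theorem needs a correction, and derive the corrected theorem in a few lines from one trigonometric comparison. Read literally, the published hypothesis is never satisfied. Read as intended, it permits non-global local minima. The two exponents in the corrected condition are shown to be the smallest possible. Half spaces, stripes and intersections of half spaces serve as examples.

**Key words:** cost function, local minimum, attractor at infinity, decision region, chordal distance

**AMS Subject Classifications:** 68T05

## 1 Introduction

In [2], Blackmore, Williamson and Mareels studied a gradient descent algorithm for learning nonlinearly parametrized decision regions. Their main result, Theorem 3.2 of that paper, compares the examples that move an estimate towards the true parameter with those that move it away. It asserts that when the former dominate by a specified factor, the cost has no critical point other than the true parameter.

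Our aim is a simpler proof of this result. **The intended statement cannot be proved at full strength, because it is false.** Its factor involves the size of the parametrization at the estimate, but omits the size at the true parameter. We give a counterexample, and prove the theorem with a geometric mean of the two contributions in place of the published factor. Our argument also covers every case in which the estimate used in [2] is valid.

The proof rests on the fact that a difference of two arctangents lies between its own sine and the difference of the arguments. This one comparison replaces the difference quotient, the sign argument and the two mean value estimates of [2]. It holds at every example, so it can be integrated without first dividing up the sample space.

The use of a derivative along rays from the true parameter, and the notion of good and bad examples, are taken from [2]. Yehudai and Shamir [3, section 4] estimate the same directional derivative for a single neuron with square loss. Up to an additive constant, the cost considered here is an average of the matching loss of Auer, Herbster and Warmuth [1]. The trigonometric comparison is classical: its lower half says that a chord is no longer than its arc. We know of no other proof of the theorem in [2], and of no earlier correction.

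Section 2 fixes the notation and recalls the published statement. Section 3 gives the corrected theorem and its consequence for attractors at infinity. Section 4 treats half spaces and contains the counterexample. Section 5 treats the other applications in [2], section 6 considers nonuniform examples, and section 7 summarizes. The main theorem is proved in the appendix. No result of [2] is assumed.

## 2 Problem Formulation and Previous Results

Let the sample space $X\subset\mathbb R^n$ be compact, with $\operatorname{vol}X>0$. A *parametrization* is a function $f:\mathbb R^m\times X\to\mathbb R$ such that $f(a,\cdot)$ is positive inside the decision region with parameter $a$, zero on its boundary and negative outside. As in [2], $f$ is twice differentiable in $a$. On compact sets it is Lipschitz in $x$, and is bounded together with its first two derivatives in $a$.

Fix a true parameter $a^*$ and a number $\varepsilon>0$, and put

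$$u=\frac{f(a,x)}{\varepsilon},\qquad v=\frac{f(a^*,x)}{\varepsilon},\qquad g(a,x)=\frac2\pi\arctan u .$$

The examples are assumed to *cover* $X$, meaning that averages along the example sequence equal uniform averages over $X$. The cost function of [2] is then

$$J(a)=\frac1{\operatorname{vol}X}\int_X\Big[f(a,x)\big(g(a,x)-g(a^*,x)\big)-\frac\varepsilon\pi\ln(1+u^2)\Big]dx. \tag{2.1}$$

The derivative of the integrand with respect to the value $f(a,x)$ is $g(a,x)-g(a^*,x)$. The local bounds on $f$ and its derivatives permit differentiation under the integral, so

$$\nabla J(a)=\frac1{\operatorname{vol}X}\int_X\big(g(a,x)-g(a^*,x)\big)\nabla_a f(a,x)\,dx. \tag{2.2}$$

In particular $\nabla J(a^*)=0$. Write $\mathcal D=(a-a^*)^\top\nabla_a$ for the radial derivative, and define

$$\mathcal F(a,x)=\mathcal Df(a,x)\,\big(f(a,x)-f(a^*,x)\big).$$

The good and bad regions are $S_a=\{x\in X:\mathcal F(a,x)\ge0\}$ and $T_a=X\setminus S_a$.

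**Definition 2.1** *Let $p,q\ge0$. Condition $H(p,q)$ holds at $a$ if some measurable set $R\subset S_a$ satisfies*

$$\inf_R\mathcal F\;\operatorname{vol}R>\Big(1+\sup_Ru^2\Big)^p\Big(1+\sup_Rv^2\Big)^q\,\sup_{T_a}|\mathcal F|\;\operatorname{vol}T_a. \tag{2.3}$$

*Extrema are taken over $x$, and a side containing a zero volume is read as zero.*

Theorem 3.2 of [2] states that if $H(1,0)$ holds at every $a$, then $a^*$ is the only critical point of $J$. At $a=a^*$ we have $\mathcal F\equiv0$, and (2.3) reads $0>0$. The literal statement is therefore vacuous. The proof in [2] uses the hypothesis only for $a\ne a^*$, and we take this to be the intended statement.

That proof depends on the estimate

$$|\arctan u-\arctan v|\ge\frac{|u-v|}{1+\sup_Ru^2}\qquad(x\in R). \tag{2.4}$$

The left side is less than $\pi$, so (2.4) fails if $|u|\le1$ on $R$ and $|v|$ is large. The point supplied by the mean value theorem lies between $u$ and $v$, and its size is not controlled by $u$ alone.

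## 3 Results

We weight the good examples by setting

$$w=\frac1{\sqrt{(1+u^2)(1+v^2)}},\qquad \mathcal M(a,x)=\min\{w\mathcal F,\mathcal F\}.$$

Since $0<w\le1$, the function $\mathcal M$ equals $w\mathcal F$ on $S_a$ and $\mathcal F$ on $T_a$.

### 3.1 Local minima

**Theorem 3.1** *In the setting of section 2, every $a\in\mathbb R^m$ satisfies*

$$\mathcal DJ(a)\ge\frac{2}{\pi\varepsilon\operatorname{vol}X}\int_X\mathcal M(a,x)\,dx. \tag{3.1}$$

*Suppose that the integral is positive for every $a\ne a^*$, as it is if $H(\frac12,\frac12)$ holds at every $a\neq a^*$. Then $\nabla J(a)=0$ if and only if $a=a^*$.*

See the appendix for the proof.

Where the parametrization is larger in magnitude at the estimate than at the true parameter, $H(\frac12,\frac12)$ asks less than the published condition. Where it is smaller, $H(\frac12,\frac12)$ asks more, and section 4 shows that this cannot be avoided. In terms of the published condition we obtain the following.

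**Corollary 3.2** *Suppose that at each $a\ne a^*$ one of the following is true:*

1. *$H(1,0)$ holds with a set $R$ on which $\sup_R|v|\le\sup_R|u|$;*
2. *$H(1,0)$ holds after $u^2$ is replaced by $\max\{u^2,v^2\}$;*
3. *$\operatorname{vol}T_a=0$, and $\mathcal F(a,\cdot)>0$ on a set of positive volume.*

*Then $a^*$ is the only critical point of $J$.*

**Proof:** Each of the first two conditions implies $H(\frac12,\frac12)$. Under the third, $\int_X\mathcal M\,dx=\int_{S_a}w\mathcal F\,dx>0$. ∎

### 3.2 Attractors at infinity

For a step size $\mu>0$, the averaged learning dynamics are

$$\dot a=-\mu\nabla J(a). \tag{3.2}$$

In the terminology of [2], there is *no attractor at infinity* if all solutions are bounded for $t\ge0$. The next result is the counterpart of Theorem 3.6 of [2].

**Theorem 3.3** *If there is a $C>0$ such that $\int_X\mathcal M(a,x)\,dx\ge0$ whenever $\|a\|\ge C$, then there is no attractor at infinity.*

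**Proof:** By (3.1), $\frac d{dt}\|a-a^*\|^2=-2\mu\,\mathcal DJ(a)\le0$ whenever $\|a-a^*\|\ge C+\|a^*\|$. Hence $\|a(t)-a^*\|$ never exceeds the larger of its initial value and $C+\|a^*\|$. ∎

**Corollary 3.4** *Let $\mathcal M$ be bounded below on $\mathbb R^m\times X$. Suppose that whenever $\|a_j\|\to\infty$ and $a_j/\|a_j\|$ converges, $\mathcal M(a_j,x)\to\infty$ on a set of positive volume. Then there is no attractor at infinity.*

**Proof:** If the hypothesis of Theorem 3.3 failed, the integral would be negative along a sequence with $\|a_j\|\to\infty$. Pass to a subsequence on which $a_j/\|a_j\|$ converges. By Fatou's lemma the integrals tend to $+\infty$, a contradiction. ∎

## 4 Application — Learning a Half Space

Two parametrizations of a half space considered in [2] are $a^\top x+1$ and $1-e^{-\rho(a^\top x+1)}$, with $\rho>0$. Both have the form $\phi(a^\top x)$ with $\phi'>0$. For $a\ne a^*$, therefore, $\mathcal F$ is positive off the hyperplane $(a-a^*)^\top x=0$, and Corollary 3.2 applies.

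Other parametrizations of half spaces mark the limit of what can be proved.

**Theorem 4.1** *Let $\varepsilon>0$, and let $p,q\ge0$ satisfy $\min\{p,q\}<\frac12$. There are a real analytic parametrization $f:\mathbb R\times[0,1]\to\mathbb R$ and a true parameter $a^*$ such that $H(p,q)$ holds at every $a\ne a^*$, but $J$ has a non-global local minimum.*

**Proof:** Put $r=\min\{p,q\}$. Choose an integer $K\ge5$ so large that $c=2/K$ satisfies $1-2c>2r$. Let $a^*=-N$, where $N\ge2$ will be large, and define

$$s(a,x)=\sinh(ax^K)+a^3-ca,\qquad \Delta(a,x)=s(a,x)-s(a^*,x),$$

$$f(a,x)=\begin{cases}1+x\,s(a,x)&\text{if }q\le p,\\ 1+x\,\Delta(a,x)&\text{if }p<q.\end{cases} \tag{4.1}$$

The difference quotient of $a^3-ca$ between $a$ and $a^*$ is $a^2-aN+N^2-c\ge\frac34N^2-c>0$. Since $\sinh$ is increasing, $\Delta$ has the sign of $a-a^*$. In both cases of (4.1),

$$\mathcal F=(a-a^*)\,\Delta\,x^2\,\partial_as,\qquad \partial_as=x^K\cosh(ax^K)+3a^2-c\ \ge\ x^K+3a^2-c. \tag{4.2}$$

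*The decision regions.* Always $f(a,0)=1$. In the first case, $f\ge1-c>0$ for $a\ge0$, and $f$ is concave in $x$ for $a<0$. In the second, $f\ge1$ for $a\ge a^*$, and $f$ is strictly decreasing in $x$ for $a<a^*$. Thus on $[0,1]$ each $f(a,\cdot)$ has the same sign as $1-\lambda x$ for some $\lambda\ge0$. So $f$ parametrizes half spaces containing the origin.

*The condition $H(p,q)$.* Take $R=\{x\in[0,1]:x^K\ge1-c\}$. On $R$ we have $\partial_as\ge1-2c>0$, so $\inf_R\mathcal F>0$ for all $a\ne a^*$. If $|a|\ge1$, then $T_a$ is empty by (4.2), and (2.3) follows.

Now let $|a|<1$. Then $|s(a,x)|<3$, and so

$$\sinh(Nx^K)\le\Delta(a,x)\le\sinh(Nx^K)+2N^3.$$

On $T_a$, (4.2) gives $x^K<c$ and $|\partial_as|\le c<1$. Consequently

$$\begin{aligned}\mathcal F&\ge(a+N)(1-c)(1-2c)\sinh\big((1-c)N\big)&&\text{on }R,\\ |\mathcal F|&\le(a+N)\big(\sinh(cN)+2N^3\big)&&\text{on }T_a.\end{aligned}$$

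In the first case of (4.1), $u=O(1)$ and $v=O(e^N)$. In the second, $u=O(e^N)$ and $v=O(1)$. These bounds are uniform in $x$ and in $|a|<1$. After division by $a+N$, the left side of (2.3) is therefore at least a positive constant times $e^{(1-c)N}$, while the right side is $O(e^{(c+2r)N})$. Since $1-c>c+2r$, for all large $N$ the condition $H(p,q)$ holds at every $a\ne a^*$.

*The local minimum.* By (2.2),

$$J'(0)=\int_0^1x(x^K-c)\big(g(0,x)-g(a^*,x)\big)\,dx.$$

Let $\gamma=\frac2\pi\arctan(1/\varepsilon)\in(0,1)$. For each $x>0$, as $N\to\infty$, the last factor tends to $1+\gamma$ in the first case and to $1-\gamma$ in the second. By bounded convergence,

$$J'(0)\longrightarrow(1\pm\gamma)\Big(\frac1{K+2}-\frac1K\Big)<0.$$

Fix $N$ large enough for the previous step and for $J'(0)<0$. At $a=1$ both $\partial_as$ and $\Delta$ are positive, so $J'(1)>0$. The minimum of $J$ over $[0,1]$ is thus attained at an interior point $\bar a$, which is a local minimum of $J$.

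As a function of the value $f(a,x)$, the integrand of (2.1) has a strictly increasing derivative that vanishes at $f(a^*,x)$. It therefore has its unique minimum there. Since $f(\bar a,x)\ne f(a^*,x)$ for $x>0$, we conclude that $J(\bar a)>J(a^*)$. ∎

For $(p,q)=(1,0)$ we may take $K=5$. Thus

$$f(a,x)=1+x\Big(\sinh(ax^5)+a^3-\tfrac25a\Big),\qquad X=[0,1],$$

with $a^*$ sufficiently negative, is a counterexample to the intended form of Theorem 3.2 of [2].

Increasing $p$ or $q$ strengthens (2.3). Theorems 3.1 and 4.1 therefore show that $H(p,q)$, imposed at all $a\ne a^*$, guarantees a unique critical point **if and only if $p\ge\frac12$ and $q\ge\frac12$**.

## 5 Application — Learning Stripes and Intersections

In [2], attractors at infinity are excluded for two further classes by results that depend on (2.4). Corollary 3.4 gives an independent derivation.

A stripe is parametrized by $f=\eta-t^2$, where $\eta>0$ and $t=a^\top x+1$. With $t^*=a^{*\top}x+1$, which is bounded on $X$, we have

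$$\mathcal F=2t(t+t^*)(t-t^*)^2.$$

As $|t|\to\infty$, uniformly in $x$, $\mathcal F\sim2t^4$ and $1/w=O(t^2)$, so $\mathcal M\to\infty$. For bounded $t$, $\mathcal M$ is bounded. Hence $\mathcal M$ is bounded below. If $\|a_j\|\to\infty$ and $a_j/\|a_j\|\to d$, then $|t|\to\infty$ off the hyperplane $d^\top x=0$. Corollary 3.4 applies.

An approximate intersection of two half spaces is parametrized by $f=1-e^{-t_1}-e^{-t_2}$, where $a=(n_1,n_2)$, $t_i=\rho(n_i^\top x+1)$ and $\rho>0$. We assume that the origin is interior to $X$. This ensures that the set used below has positive volume, a point left implicit in [2]. Writing $t_i^*$ for the values at $a^*$,

$$\mathcal Df=\sum_{i=1}^2(t_i-t_i^*)e^{-t_i},\qquad f(a,x)-f(a^*,x)=\sum_{i=1}^2\big(e^{-t_i^*}-e^{-t_i}\big).$$

Let $\tau=\min\{t_1,t_2\}$. Both sums are bounded when $\tau$ is bounded below. Every summand is bounded above, so both sums tend to $-\infty$ as $\tau\to-\infty$, uniformly in $x$. In this limit $w|u-v|$ stays bounded away from zero, and hence $\mathcal M\to\infty$. In particular $\mathcal M$ is bounded below.

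If $\|a_j\|\to\infty$ and $a_j/\|a_j\|\to(d_1,d_2)$, then some $d_i$ is nonzero, and $\tau\to-\infty$ on $\{x\in X:d_i^\top x<0\}$. This set has positive volume, so Corollary 3.4 applies again.

## 6 Nonuniformly Distributed Examples

The comparison behind (3.1) is pointwise in $x$. If the uniform average in (2.1) is replaced by integration against a Borel probability measure $P$ on $X$, the same proof gives

$$\mathcal DJ(a)\ge\frac2{\pi\varepsilon}\int_X\mathcal M(a,x)\,dP(x).$$

All the results of section 3 then hold with $P$ in place of volume.

## 7 Conclusions

The criterion of [2] for a unique critical point fails in its intended form. It becomes valid when its factor $1+\sup u^2$ is replaced by the geometric mean of $1+\sup u^2$ and $1+\sup v^2$, and neither exponent can be lowered. The corrected criterion follows by integrating one trigonometric comparison. The same comparison gives uniqueness of the critical point for two parametrizations of a half space, and excludes attractors at infinity for the stripes and intersections of section 5.

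## Appendix—Proof of Theorem 3.1

Put $\alpha=\arctan u$ and $\beta=\arctan v$, so that $w=\cos\alpha\cos\beta$. Then

$$\alpha-\beta\quad\text{lies between}\quad\sin(\alpha-\beta)=w(u-v)\quad\text{and}\quad\tan\alpha-\tan\beta=u-v. \tag{A.1}$$

Indeed, by symmetry we may take $\alpha\ge\beta$, and use $\sin\theta\le\theta$ for $\theta\geq0$ together with $\tan'\ge1$.

Multiplying by $\varepsilon\,\mathcal Df$ shows that $\varepsilon(\alpha-\beta)\mathcal Df$ lies between $w\mathcal F$ and $\mathcal F$, and so is at least $\mathcal M$. By (2.2),

$$\frac{\pi\varepsilon}{2}\operatorname{vol}X\;\mathcal DJ(a)=\int_X\varepsilon(\alpha-\beta)\,\mathcal Df\,dx\ \ge\ \int_X\mathcal M\,dx,$$

which is (3.1). Hence $\nabla J(a)\ne0$ wherever the last integral is positive, while $\nabla J(a^*)=0$ by (2.2). Finally, if $H(\frac12,\frac12)$ holds at $a$ with the set $R$, then

$$\int_X\mathcal M\,dx\ \ge\ \inf_Rw\;\inf_R\mathcal F\;\operatorname{vol}R-\sup_{T_a}|\mathcal F|\;\operatorname{vol}T_a>0.\qquad∎$$

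*Remark.* If the estimate (2.4) does hold on $R$, then $\alpha-\beta$ also lies between $\tilde w(u-v)$ and $u-v$, where $\tilde w=(1+\sup_Ru^2)^{-1}$ on $R$ and $\tilde w=0$ elsewhere. The same lines, with $\tilde w$ in place of $w$, then give $\mathcal DJ(a)>0$ from the unaltered condition $H(1,0)$.
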